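# Serial Data Publishing Under Unbounded Participation Knowledge By Cohort Minima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HD-composition (Bu et al., VLDB 2008) bounds the disclosure risk of permanent sensitive values by 1/ℓ. It assumes that the adversary knows the participation of at most K individuals, and that every holder and decoy has K+1 present and K+1 absent substitutes. We remove both assumptions. Our method keeps the posterior risk at most 1/ℓ for any number of releases, and it suppresses values but never counterfeits them. The guarantee holds for priors in which sensitive values are rare, independent of one another, and symmetric within containers given the participation schedule. When values do not change, a group with μ expected occurrences loses at most √(2μ ln ℓ) of them in expectation. Later diagnoses add a term proportional to μ and to the prevalence.

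We also prove that the loss is necessary. With h fixed holders and independent random participation, the method is exactly optimal in the long run among all online methods that never counterfeit. If participation has probability 1/2 and only sensitive counts need be published, the optimal long-run loss against an adversary who follows K individuals is Θ(√(h·min{K, ln ℓ, h})).

## 1. INTRODUCTION

A hospital that publishes its records periodically reports on many of the same people again and again. Each release places patients in groups with generalized quasi-identifiers (QIDs) and lists the diseases in each group. An incurable disease follows its patient out of the table and back into it, so every absence is a clue.

Bu, Fu, Wong, Chen and Li [5] introduced this problem of *permanent sensitive values*. Their goal, *ℓ-scarcity*, is that the whole series of releases links no individual to a sensitive value with probability above 1/ℓ. Their method, HD-composition, hides the holders of a value among ℓ−1 cohorts of decoys.

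### 1.1 Motivation

Theorems 1 and 2 of [5] leave three issues open.

Firstly, the adversary may know the participation of only K individuals. An absent decoy is replaced by a nearby *buddy*, and this works only if the adversary cannot observe the replacement. It is shown in [5] that generalization alone can fail when all participation is known. Table 1 gives an example with ℓ = 2, six individuals and holders {1,3,5}. The true counts at times 1 and 3 expose individual 1.

| Time | Absent | True count | Present in {2,4,6} | Minimum | Complete pairs |
|---|---|---|---|---|---|
| 1 | none | 3 | 3 | 3 | 3 |
| 2 | 1, 4 | 2 | 2 | 2 | 1 |
| 3 | 1 | 2 | 3 | 2 | 2 |
| 4 | 1, 4, 6 | 2 | 1 | 1 | 0 |

**Table 1: Counts for the holder–decoy pairs {1,2}, {3,4}, {5,6}**

Secondly, the risk in [5] is computed by counting possible cohort formations, and this need not bound a posterior probability. Suppose there are h fixed holders and everyone attends each release independently with probability 1/2. Let $X_j$ be the true count at time j, and let $z_{ij}=\pm1$ record the presence of i. Given the holders, the statistic $\frac1n\sum_{j\le n}(2X_j-h)z_{ij}$ has mean 1 if i is a holder and 0 otherwise, and its variance is at most h/n. Exact counts therefore eventually expose a holder to an adversary with K = 1, however many buddies exist. This is an instance of the statistical disclosure attack [7].

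Thirdly, since some distortion is unavoidable, one wants to know how much. We follow [5] in preferring suppression to counterfeiting. The obvious repair shows a value only when its holder and all its decoys are present. In the setting just described, it retains only a $2^{1-\ell}$ fraction of the occurrences.

### 1.2 Contribution

We keep the holders, decoys and cohorts of [5], but never replace a decoy. In each group we publish the *minimum, over the cohorts, of the number of members present*. This number never exceeds the true count, and it does not indicate which cohort is real. Absences in different cohorts offset one another, as at time 2 of Table 1. We call the method *MIN-composition*.

Let p < 1/ℓ bound an individual's probability of acquiring the value after entry, and put

$$m^*=\frac{\ell(1-p)}{1-\ell p},\qquad m=\lceil m^*\rceil. \tag{1}$$

We use m cohorts. Thus m = ℓ if p = 0, and m ≤ ℓ+1 if p ≤ 1/ℓ². For the priors of Definition 2, we prove the following.

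1. **Privacy (Theorem 1).** MIN-composition is ℓ-scarce against unbounded participation knowledge. It needs no buddies and allows arbitrary entries, absences, returns and QID changes.
2. **Utility (Theorem 2).** The expected loss in a group with μ expected occurrences is at most √(2μ ln m) when values do not change. With later diagnoses and containers of size at least 2m, a term proportional to μ and to the prevalence is added. Neither term involves the number of releases.
3. **Known values (Theorem 3).** A refinement with larger cliques also resists an adversary who knows the diagnoses of c other individuals.
4. **Exact optimality (Theorem 4).** On a benchmark with independent random participation, when m* is an integer, no online ℓ-scarce method without counterfeits does better in the long run against unbounded participation knowledge. This holds at every quantile of the published count.
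5. **Dependence on K (Theorem 5).** On the same benchmark, with h fixed holders, participation probability 1/2 and only sensitive counts published, the optimal long-run loss is Θ(√(h·min{K, ln ℓ, h})).

The last result shows that, on this benchmark, bounding K saves at most a factor O(√(ln ℓ)) unless K = 0.

Section 2 states the model. Section 3 presents the method and its guarantees, and Section 4 proves optimality. Section 5 discusses related work, and Section 6 concludes.

## 2. PROBLEM DEFINITION

There are N individuals, and ℓ ≥ 2 is an integer. At time j a set $P_j$ is present. The microdata table $T_j$ gives the set of sensitive values of each member of $P_j$. The publisher is *online*: it uses only the current and earlier data and its own random bits.

The set $P_j$ is partitioned in two ways, which need not be related. *Anonymized groups* are the units of publication. *Containers* consist of individuals whom the adversary considers equally likely to be diagnosed at that time, for instance because their QIDs are similar. The *schedule* consists of the registration lists, the sets $P_j$ and these partitions. It is arbitrary. A *step* is a pair v = (j,C), where C is a container at time j.

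DEFINITION 1 (TRUTHFUL RELEASE). *For every group G and value s, a release gives a nonnegative integer Y. It may also give the QID predicate and size of G. Let X be the number of members of G who hold s. The publisher is **truthful** if always Y ≤ X, and its **loss** is X − Y.*

We first describe the prior for one permanent value s.

DEFINITION 2 (SYMMETRIC PRIOR). *Given the schedule, each step v = (j,C) has a random set $E_v\subseteq C$ of individuals diagnosed with s. These sets are independent, and an individual holds s from the first diagnosis onward. Each step has one of two types, known to the publisher.*

1. ***Entry step.** All members of C are present for the first time. The law of $E_v$ is invariant under permutations of C, and $|E_v|\le |C|/m$. Write $\lambda_v=\bar\lambda_v=\mathbb E|E_v|/|C|$.*
2. ***Onset step.** The members of C are diagnosed independently with a common probability $\lambda_v$. The publisher knows only an upper bound $\bar\lambda_v$.*

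*For each individual, $1-\prod(1-\bar\lambda_v)\le p<1/\ell$, where the product is over the onset steps containing that individual. The integer m is given by (1).*

Entry steps express the usual random world assumption, with the eligibility condition of m-diversity [15]. Onset steps allow anyone, including a decoy, to become a holder.

Different values have independent diagnoses and may have different parameters p and m. A transient value at time j is treated as a separate value that exists only at time j. Everyone is new to that value, so its steps may have either type.

DEFINITION 3 (ℓ-SCARCITY). *An adversary knows the algorithm, the prior, the registration lists and the releases so far. With **participation knowledge K**, the adversary also knows when each of some K or fewer individuals was present. With **unbounded participation knowledge**, the adversary knows the entire schedule so far. A publisher is **ℓ-scarce** if, for every such adversary, individual i, value s and times j ≤ n,*

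$$\Pr[\,i\text{ holds }s\text{ at time }j\mid\text{the adversary's knowledge at time }n\,]\le 1/\ell$$

*with probability one.*

This is the requirement in Definitions 3 and 4 of [5]. We evaluate it as a posterior under an explicit prior, whereas [5] evaluates it by counting formations.

## 3. MIN-COMPOSITION

The method runs separately for each value, with independent randomness. Throughout this section, fix the schedule and one value s.

### 3.1 Role Assignment

Every individual is *clean*, *retired*, or a member of a *clique*, which is an ordered m-tuple of individuals. Everyone starts clean, and the other two roles are permanent. *Cohort k* consists of the k-th members of all cliques.

The publisher draws a secret κ uniformly from {1,…,m}. It processes the steps in time order, breaking ties in a fixed way. At step v = (j,C), let U be the set of clean members of C, and let b = ⌊|U|/m⌋.

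[CASE 1]: b ≥ 1. Scan U in uniformly random order, stopping when b holders have been found or U is exhausted. Let F be the set of holders found, and let d = |F|. For each of them, in order of discovery, create a clique with that holder in position κ. Fill the other positions by sampling uniformly without replacement from U∖F. If d = b, retire the rest of U.

[CASE 2]: b = 0. At an entry step there are no holders, and nothing is done. At an onset step, retire every holder in U. Retire each other member of U independently with probability

$$\theta_v=\min\{1,\ (m-1)\bar\lambda_v/(1-\bar\lambda_v)\}.$$

The diagnoses of decoys and retired individuals are ignored from then on. This is the *pinning* of [5], applied to all of them.

### 3.2 Cohort-based Release

After the steps of time j, let $X_k$ be the number of members of group G in cohort k. Publish

$$Y=\min_{1\le k\le m}X_k .$$

LEMMA 1. *An individual who is clean after a step has not been diagnosed at that step or earlier. The publisher is truthful.*

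**Proof**: In Case 1, either all holders in U are found or no member of U remains clean. In Case 2, all holders in U are retired. This proves the first claim. Every member of cohort κ is a holder, so $Y\le X_\kappa\le X$. ■

In particular, the holders in U at step v are exactly $E_v\cap U$.

### 3.3 Privacy Guarantee

The *outcome* of a step is its list of new ordered cliques together with its set of newly retired individuals. Let V be the sequence of outcomes up to time n. It determines all releases for s, and we allow the adversary to see it.

LEMMA 2. *(a) The secret κ is independent of V. (b) Given V and κ, the sets $E_v$ are independent, and each has its prior law conditioned on the outcome of its own step. (c) Given all of V except the orders within cliques, these orders are independent and uniform.*

**Proof**: The clean set $U_v$ at step v is determined by the earlier outcomes. Let $\rho_v(o\mid U,e,k)$ be the probability of outcome o when $U_v=U$, $E_v=e$ and κ = k. By Lemma 1,

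$$\Pr[\kappa=k,\ V=(o_v),\ E_v=e_v\ \forall v]=\frac1m\prod_v\Pr[E_v=e_v]\,\rho_v(o_v\mid U_v,e_v,k).$$

This gives (b).

Now sum each factor over $e_v$. Case 2 does not use k. In Case 1, both the prior and the procedure are invariant under permutations of $U_v$. Given d, the new cliques therefore form a uniformly random d×m array of distinct members of $U_v$. The law of $d=\min\{b,|E_v\cap U_v|\}$ does not involve k, and the set of entries of the array determines the retired set.

Each summed factor is thus independent of k and unchanged by reordering a clique. Such a reordering also leaves all later sets $U_v$ unchanged. This gives (a) and (c). ■

LEMMA 3. *Condition on V, κ and the diagnoses of everyone except i, and suppose i is not in cohort κ. The probability that i holds s by time n is at most p if i is in a clique, and at most p+(1−p)/m otherwise.*

**Proof**: By Lemma 2(b), the events $i\in E_v$ remain independent. We bound the probability of each.

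- If i is clean after v, it is 0 by Lemma 1.
- If i is not clean before v, then v is an onset step whose outcome ignores i. The probability is $\lambda_v$.
- Suppose i ceases to be clean at v in Case 1. Then i ∉ F. At an entry step $|E_v|\le b$, so $F=E_v$ and the probability is 0. At an onset step, condition also on the scanning order. This order and the other diagnoses determine whether the scan reaches i. If it does, i is not diagnosed. If it does not, the outcome ignores the diagnosis of i. The probability is therefore at most $\lambda_v$.
- Suppose i is retired at v in Case 2. The probability is $\lambda_v/(\lambda_v+(1-\lambda_v)\theta_v)$. This equals $\lambda_v$ if $\theta_v=1$ and is at most 1/m otherwise.

The last situation occurs at most once, and never for a clique member. Hence the probability of no diagnosis is at least 1−p for a clique member, and at least (1−1/m)(1−p) otherwise. ■

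THEOREM 1. *For every schedule and every symmetric prior, MIN-composition is truthful and is ℓ-scarce against unbounded participation knowledge, for any number of releases.*

**Proof**: Truthfulness is Lemma 1. Condition on V. If i is in a clique, then by Lemma 2(a) it is in cohort κ with probability 1/m. By Lemma 3 its risk is at most

$$\frac1m+\Big(1-\frac1m\Big)p=p+\frac{1-p}{m}\le\frac1\ell .$$

If i is in no clique, Lemma 3 gives the same bound directly.

The outcomes for other values are independent of everything concerning s. The adversary's knowledge is a function of the schedule and all the outcomes, so its posterior is an average of probabilities that are at most 1/ℓ. ■

### 3.4 Utility Guarantee

Let Λ be the maximum, over individuals i, of $\sum\bar\lambda_v$ over all steps containing i. It is an upper bound on the prevalence of s.

THEOREM 2. *Assume a symmetric prior. Fix a group G at time j, and let μ = 𝔼X. If no onset step up to time j has $\lambda_v>0$, then*

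$$\mathbb E[X-Y]\le\sqrt{2\mu\ln m}.$$

*More generally, if every onset step with $\lambda_v>0$ has at least 2m members, then*

$$\mathbb E[X-Y]\le\sqrt{2\mu\ln m}+9m\Lambda\mu .$$

**Proof**: Write $X-Y=(X_\kappa-Y)+(X-X_\kappa)$.

*The first term.* Condition as in Lemma 2(c). Every $X_k$ is then a sum of independent Bernoulli variables, with the same mean $\nu=\sum_D|D\cap G|/m$, where D ranges over the cliques. For t > 0,

$$\mathbb E e^{t(\nu-X_k)}\le e^{\nu(e^{-t}-1+t)}\le e^{\nu t^2/2}.$$

Summing over k and applying Jensen's inequality gives $\mathbb E[\nu-Y]\le(\ln m)/t+\nu t/2$. Optimizing t gives $\sqrt{2\nu\ln m}$. By Lemma 2(a), $X_\kappa$ also has conditional mean ν, so 𝔼ν ≤ μ. Removing the conditioning and using concavity yields $\mathbb E[X_\kappa-Y]\le\sqrt{2\mu\ln m}$.

*The second term.* It counts holders outside cohort κ. Entry steps create none, which proves the first claim.

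Consider a member i of U at step v, given the past. In Case 1, at most |U|d/b members cease to be clean. By symmetry, i is one of them with probability at most

$$\mathbb E d/b\le |U|\lambda_v/b\le 2m\lambda_v .$$

In Case 2 this probability is at most $\bar\lambda_v+(1-\bar\lambda_v)\theta_v\le m\bar\lambda_v$. Thus at any time, each individual is non-clean with probability at most δ = 2mΛ.

If i is diagnosed at an onset step v but is not found there, one of three events has occurred.

1. Individual i was not clean. This has probability at most δ.
2. We had b = 0, so more than half of the container was not clean. By Markov's inequality, this has probability at most 2δ.
3. We had b ≥ 1, and at least b other members of U were diagnosed. By Markov's inequality, this has probability at most $2m\lambda_v\le\delta$.

Each event is independent of $\{i\in E_v\}$. Let $x=\sum\lambda_v\le\Lambda$, summed over the steps containing i up to time j. Then i is a holder outside cohort κ with probability at most 8mΛx. On the other hand, i is a holder with probability at least $1-e^{-x}\ge x(1-\Lambda)$.

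If Λ ≤ 1/9, the first probability is at most 9mΛ times the second. If Λ > 1/9, the same holds trivially. Summing over i ∈ G completes the proof. ■

### 3.5 Refinement of MIN-composition

With disjoint cohorts, an adversary who knows one holder may identify the real cohort. Overlapping cohorts prevent this.

Fix 1 ≤ c < N. In this subsection, replace m in Definition 2 and in the algorithm by $m=2\lceil m^*\rceil+c$, and put

$$M=\big\lceil 27\,m^{c+1}\big((c+1)\ln(Nm)+1\big)\big\rceil .$$

Choose public maps $f_1,\dots,f_N:\{1,\dots,M\}\to\{1,\dots,m\}$ with the following property. Any t ≤ c+1 of the maps take any prescribed values on a fraction of arguments between $\frac23m^{-t}$ and $\frac43m^{-t}$.

Such maps exist by the standard random construction. It suffices to consider t = c+1, which gives at most $(Nm)^{c+1}$ conditions. For random maps, the Chernoff bound shows that each fails with probability at most $2\exp(-M/(27m^{c+1}))<(Nm)^{-(c+1)}$.

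Draw κ uniformly from {1,…,M}, and put the holder of the r-th clique in position $f_r(\kappa)$. Cohort k takes position $f_r(k)$ from clique r, for every r. Publish the minimum over the M cohorts.

THEOREM 3. *For symmetric priors with this value of m, refined MIN-composition is truthful. It is ℓ-scarce against an adversary who has unbounded participation knowledge and knows all diagnoses of c individuals other than the target. Theorem 2 holds with $\sqrt{2\mu\ln M}$ in place of $\sqrt{2\mu\ln m}$, where ln M = O(c ln m + ln ln(Nm)).*

**Proof**: The proofs of Lemmas 1–3 and Theorem 2 apply with M cohorts, since they do not depend on the position given to a holder.

Let B be the set of known individuals, and let J be its intersection with cohort κ. We claim that, given V and κ, the law of the diagnoses of B depends on κ only through J. By Lemma 2(b), it suffices to check one step. Case 2 does not involve κ. In Case 1, the members outside U keep their independent prior law, and the members of F are diagnosed. Decoys are drawn without regard to diagnoses. By symmetry, the diagnoses in U∖F therefore have an exchangeable law that does not depend on which d individuals form F. This proves the claim.

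Reveal V and J to the adversary, in addition to the diagnoses of B. By the claim and Lemma 2(a), κ is uniform among the indices consistent with J.

Let the target i be in a clique. Consistency with J and membership of i in cohort κ involve at most c+1 of the positions $f_r(\kappa)$. If these were independent and uniform, the conditional probability of membership would be at most 1/(m−c). The property of the maps increases this by a factor of at most (4/3)/(2/3) = 2, giving $1/\lceil m^*\rceil$.

Lemma 3 now bounds the risk by $p+(1-p)/\lceil m^*\rceil\le1/\ell$. It also covers targets outside the cliques. ■

## 4. OPTIMALITY

We compare MIN-composition with all truthful online publishers, including randomized ones that know the prior and the number of releases.

DEFINITION 4 (BENCHMARK). *All N individuals have the same QID, and those present form one container and one group. At time 0 everyone is present, and a uniformly random set H of size h holds s, where 1 ≤ h ≤ N/m and m is given by (1). At times 1,…,n, each individual is present independently with probability q, and nobody is diagnosed. At time n+1 everyone is present and is diagnosed independently with probability p.*

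For 1 ≤ j ≤ n, let $X_j=|H\cap P_j|$ and let $Y_j$ be the published count. MIN-composition creates m disjoint cohorts of size h at time 0. Hence it achieves

$$\Pr[Y_j\ge t]=a_t^{\,m},\qquad a_t=\Pr[\mathrm{Bin}(h,q)\ge t]. \tag{2}$$

### 4.1 Unbounded Participation Knowledge

We use Finner's inequality [10]. Let $\xi_1,\dots,\xi_N$ be independent. For each set A in a finite family, let $g_A\ge0$ be a bounded function of $(\xi_i)_{i\in A}$. If weights $w_A\ge0$ satisfy $\sum_{A\ni i}w_A\le1$ for every i, then

$$\mathbb E\prod_A g_A^{w_A}\le\prod_A(\mathbb E g_A)^{w_A}. \tag{3}$$

The main observation is that ℓ-scarcity turns the adversary's posterior into such a system of weights.

THEOREM 4. *On the benchmark, let a truthful online publisher be ℓ-scarce against unbounded participation knowledge. Put $L=\ln\binom Nh$. For every t ∈ {1,…,h},*

$$\frac1n\sum_{j=1}^n\Pr[Y_j\ge t]\le a_t^{\,m^*}+\frac{m^*(1+L\ln n)}{n}.$$

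*If m\* is an integer, and in particular if p = 0, the total expected loss of MIN-composition at times 1,…,n exceeds that of any such publisher by at most hm(1+L ln n).*

**Proof**: Let $\mathcal F_j$ be the adversary's knowledge at time j, and let $\pi_j$ be the law of H given $\mathcal F_j$. For j ≤ n, average the privacy condition at time n+1 given $\mathcal F_j$. This gives $p+(1-p)\pi_j(i\in H)\le1/\ell$, that is,

$$\sum_{A\ni i}m^*\pi_j(A)\le1\quad\text{for every } i. \tag{4}$$

Define $e_j=\pi_{j-1}\{A:|A\cap P_j|<t\}$. We show that $e_j$ is usually small when $Y_j\ge t$, and then bound how often it can be small.

If $Y_j\ge t$, truthfulness forces $\pi_j$ to vanish on the sets counted by $e_j$. The relative entropy then satisfies

$$D(\pi_j\|\pi_{j-1})\ge-\ln(1-e_j)\ge e_j.$$

The expectation of $D(\pi_j\|\pi_{j-1})$ is the decrease in the conditional entropy of H from time j−1 to time j. These decreases sum to at most L. Hence

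$$\sum_{j=1}^n\mathbb E\big[e_j\mathbf 1\{Y_j\ge t\}\big]\le L. \tag{5}$$

Next condition on $\mathcal F_{j-1}$. The presence indicators at time j are still independent, each with mean q. Let $g_A=1$ if $|A\cap P_j|\ge t$, and $g_A=1/n$ otherwise. By (4), we may apply (3) with $w_A=m^*\pi_{j-1}(A)$. These weights sum to $m^*\ge1$, so

$$\mathbb E\,n^{-m^*e_j}\le\Big(a_t+\frac{1-a_t}{n}\Big)^{m^*}\le a_t^{\,m^*}+\frac{m^*}{n}. \tag{6}$$

Since $1\le e^{-y}+y$,

$$\mathbf 1\{Y_j\ge t\}\le n^{-m^*e_j}+m^*(\ln n)\,e_j\mathbf 1\{Y_j\ge t\}.$$

Take expectations, sum over j, and use (5) and (6). This proves the inequality. Summing it over t and comparing with (2) proves the last claim. ■

The theorem also explains the value m* in (1). A publisher must leave room in the posterior for diagnoses that have not yet occurred.

### 4.2 Bounded Participation Knowledge

Now take p = 0 and q = 1/2, and require a release to contain only $Y_j$. Let $\sigma_n(K)$ be the infimum of $\frac1n\sum_{j=1}^n\mathbb E[X_j-Y_j]$ over truthful online publishers that are ℓ-scarce against participation knowledge K.

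Different adversaries now have different posteriors, so the preceding proof does not apply. We use polynomials in the presence signs instead. For a polynomial R of degree at most d in independent uniform signs, hypercontractivity [16, Theorem 9.21] states that

$$\|R\|_r\le(r-1)^{d/2}\|R\|_2\qquad(r\ge2). \tag{7}$$

For Lemmas 4 and 5, fix a publisher as in the definition of $\sigma_n(K)$. Let $z_{ij}$ be 1 if $i\in P_j$ and −1 otherwise, and put $\chi_A(j)=\prod_{i\in A}z_{ij}$. Variables without a time index are evaluated at an independent uniform time in {1,…,n}. Set

$$Z=\frac{2X-h}{\sqrt h}=\frac1{\sqrt h}\sum_{i\in H}z_i,\qquad W=\frac{2Y-h}{\sqrt h}\le Z,\qquad \varepsilon=\mathbb E[Z-W].$$

The average loss is $\varepsilon\sqrt h/2$.

LEMMA 4. *Let Φ = φ(Y) for a fixed function with |φ| ≤ 2. Let R be a fixed symmetric polynomial in $(z_i)_{i\in H}$ of degree at most r, where 1 ≤ r ≤ K. If $n\ge(400N^r)^2$, then*

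$$\big|\mathbb E[\Phi R]-\mathbb E\Phi\;\mathbb ER\big|\le\|R\|_2\sqrt{(\mathbb E\Phi^2+0.01)/\ell}.$$

**Proof**: Let A range over the nonempty sets of at most r individuals. There are at most $N^r$ of them. Put $c_A=\frac1n\sum_j\varphi(Y_j)\chi_A(j)$.

The adversary who follows A can compute $c_A$, and assigns probability at most 1/ℓ to A ⊆ H. Therefore

$$\mathbb E[c_A^2\mathbf 1\{A\subseteq H\}]\le\mathbb E[c_A^2]/\ell .$$

Let Γ be the Gram matrix with entries $\frac1n\sum_j\chi_A(j)\chi_B(j)$. Its diagonal entries are 1, and its other entries have mean 0 and variance 1/n. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|\Gamma-I\|\le N^r/\sqrt n$. Since $\sum_Ac_A^2\le\|\Gamma\|\cdot\frac1n\sum_j\varphi(Y_j)^2$, we obtain

$$\sum_A\mathbb Ec_A^2\le\mathbb E\Phi^2+4N^r/\sqrt n\le\mathbb E\Phi^2+0.01 .$$

Finally, write $R=\mathbb ER+\sum_{A\subseteq H}\alpha_{|A|}\chi_A$, where $\sum_{A\subseteq H}\alpha_{|A|}^2\le\|R\|_2^2$. The covariance in the lemma equals $\mathbb E\sum_{A\subseteq H}\alpha_{|A|}c_A$. Apply Cauchy–Schwarz and the two displayed bounds. ■

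LEMMA 5. *Let n be sufficiently large in terms of N. (a) If K ≥ 1, the average loss is at least $\sqrt h/40$. (b) If an integer d ≥ 1 satisfies 2d+1 ≤ K, 2d ≤ h and $25^{d+2}\le\ell$, the average loss is at least $\sqrt{hd}/9$.*

**Proof**: (a) Write [x] for x clipped to the interval [−2,2], and take Φ = [W]. Lemma 4 with R = Z and ℓ ≥ 2 gives

$$\mathbb E[\Phi Z]\le\sqrt{(\mathbb E\Phi^2+0.01)/2}\le(\mathbb E\Phi^2+0.01)/2+1/4 .$$

Hence $\|Z-\Phi\|_2^2\ge0.49$.

On the other hand, $|Z-[Z]|\le Z^2/8$ and $\mathbb EZ^4\le3$, while $([Z]-[W])^2\le4(Z-W)$. The triangle inequality gives $0.7\le\sqrt3/8+2\sqrt\varepsilon$. Thus ε ≥ 1/20.

(b) Let $\psi_r=\binom hr^{-1/2}\sum_{A\subseteq H,|A|=r}\chi_A$ be the orthonormal Krawtchouk polynomials. Parity gives $\mathbb E[Z\psi_r^2]=0$. Counting pairs of nested sets gives

$$a:=\mathbb E[Z\psi_d\psi_{d-1}]=\sqrt{d(h-d+1)/h}\ \ge\ \max\{1,\sqrt{d/2}\}.$$

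Put $Q=\psi_d-\psi_{d-1}$ and $R=(Z+a/2)Q^2$. Then R has degree at most 2d+1, and 𝔼R = −2a + a = −a. By Hölder's inequality and (7),

$$\|R\|_2\le\|Z+a/2\|_6\,\|Q\|_6^2\le\sqrt{5(1+a^2/4)}\cdot2\cdot5^d\le5^{d+1}a .$$

Take $\Phi=\mathbf 1\{W\ge-a/2\}$ and β = 𝔼Φ. Since Z ≥ W, we have ΦR ≥ 0. Lemma 4 then gives $a\beta\le5^{d+1}a\sqrt{1.01/\ell}$, so β ≤ 1/4. Applied to Z, the same lemma gives $\mathbb E[\Phi Z]\le\sqrt{1.01/\ell}<0.01$. Therefore

$$\varepsilon\ge\mathbb E[(Z+a/2)(1-\Phi)]=\frac a2(1-\beta)-\mathbb E[\Phi Z]\ge\frac{3a}8-0.01\ge\frac a3 .$$

The average loss is at least $\sqrt{hd/2}/6\ge\sqrt{hd}/9$. ■

The next lemma shows that the dependence on K cannot be improved. Unlike MIN-composition, its publisher relies on knowing the law of participation.

LEMMA 6. *For all K ≥ 1 and n ≥ 1, $\sigma_n(K)\le\sqrt{2h(K+2)}$.*

**Proof**: For r ≥ 1, put $t_r=h/2-\sqrt{2h(K+r)}$ and $\delta_r=4e^{-2r}$. Partition the values of X into $S_0=\{X\ge t_1\}$ and $S_r=\{t_{r+1}\le X<t_r\}$. Hoeffding's inequality gives $\Pr[X<t_r]\le e^{-4(K+r)}$.

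Let 𝒬 be the space of mean-zero polynomials in X of degree at most K. For Q ∈ 𝒬, combine $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$ with (7) to get $\|Q\|_1\ge3^{-K}\|Q\|_2$. The negative part $Q^-$ has mean $\|Q\|_1/2$. By Cauchy–Schwarz,

$$\mathbb E[Q^-\mathbf 1_{S_0}]\ge\big(\tfrac12 3^{-K}-e^{-2(K+1)}\big)\|Q\|_2\ge\tfrac14 3^{-K}\|Q\|_2 .$$

Consequently, for r ≥ 1,

$$\mathbb E[Q\mathbf 1_{S_r}]\le e^{-2(K+r)}\|Q\|_2\le\delta_r\,\mathbb E[Q^-\mathbf 1_{S_0}]. \tag{8}$$

We claim that some $g_r:S_0\to[0,\delta_r]$ makes $\mathbf 1_{S_r}+g_r\mathbf 1_{S_0}$ orthogonal to 𝒬. As $g_r$ varies, these functions define a compact convex set of linear functionals on 𝒬. If this set missed zero, separation would give a Q on which all of them are positive. The choice $g_r=\delta_r\mathbf 1\{Q<0\}$ would then contradict (8).

At each time the publisher draws a label τ with fresh randomness. If $X\in S_r$ with r ≥ 1, then τ = r. If $X\in S_0$, then τ = r with probability $g_r(X)$ for each r ≥ 1, and τ = 0 otherwise. This is possible because $\sum_r\delta_r<1$. It publishes $Y=\max\{0,\lceil t_{\tau+1}\rceil\}$, which is at most X.

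For every r ≥ 1, the function Pr[τ = r | X] is orthogonal to 𝒬. By subtraction from 1, so is Pr[τ = 0 | X].

Fix H and a set A with |A| ≤ K. By the hypergeometric formula, the probability of any presence pattern on A given X is a polynomial in X of degree at most K. Its mean is $2^{-|A|}$. So, given H, the label is independent of the pattern on A, and neither of their laws depends on H. The times are independent given H. The adversary's entire knowledge is therefore independent of H, and the risk is h/N ≤ 1/ℓ.

Finally, $\mathbb E\tau\le\sum_{r\ge1}r(\delta_r+e^{-4(K+r)})<1$. Thus

$$\mathbb E[X-Y]\le\mathbb E\sqrt{2h(K+\tau+1)}\le\sqrt{2h(K+2)}.\qquad■$$

THEOREM 5. *Consider the benchmark with p = 0 and q = 1/2, where a release need contain only the sensitive count. Let 0 ≤ K ≤ N and k = min{K, ln ℓ, h}. For all n sufficiently large in terms of N,*

$$\tfrac1{130}\sqrt{hk}\ \le\ \sigma_n(K)\ \le\ 3\sqrt{hk}.$$

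*The lower bound holds whatever else the releases contain.*

**Proof**: If K = 0, the exact counts are independent of H and can be published. Assume K ≥ 1.

For the upper bound, take the best of three publishers. Lemma 6 gives loss at most $\sqrt{6hK}$. MIN-composition gives at most $\sqrt{h\ln\ell}$, by Theorem 2. Publishing zero gives h/2.

For the lower bound, let

$$d=\lfloor\min\{(K-1)/2,\ h/2,\ \log_{25}\ell-2\}\rfloor.$$

If d ≤ 0, then k < 10 and Lemma 5(a) suffices. If d ≥ 1, then $k<\max\{2d+3,(d+3)\ln25\}\le13d$ and Lemma 5(b) suffices. Lemmas 4 and 5 require only that the adversary can read the counts $Y_j$, which proves the last claim. ■

## 5. RELATED WORK

The closest work is [5]. Permanent values, ℓ-scarcity, participation knowledge, decoys, cliques, cohorts and pinning all come from that paper. So does the idea of deriving privacy from the symmetry of the cohorts under a public algorithm. We add the minimum rule, an assignment of roles for which the symmetry is exact, and the matching lower bounds.

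Among other models for serial publishing, m-invariance [23] handles insertions and deletions by using counterfeit records. It was extended to changing values by m-distinctness [14] and to arbitrary update sequences by τ-safety [1]. These models constrain the sets of values with which a record is published. Wong et al. [22] bound the probability of ever being linked to a transient value, a requirement that we do not address. Attacks using known sensitive values were studied for a single release in [20]. We know of no earlier result that determines the optimal suppression for ℓ-scarcity.

The same attacks arise in anonymous communication [7]. The Buddies system [21] resists them by treating some online users as offline, which is analogous to the all-present rule of Section 1.1. On the benchmark, that rule shows $hq^m$ occurrences on average. MIN-composition shows at least $hq-\sqrt{2hq\ln m}$.

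Hiding true records among random false ones appears in [18], where the false records are published. Differentially private methods answer long sequences of counting queries on static [13], fully dynamic [17] and longitudinal data [2, 6]. Recent lower bounds for continual counting appear in [3, 12]. These methods need no symmetric prior, but their errors are two-sided and their bounds grow with the number of queries or releases. The guarantees are therefore not directly comparable with ours.

Square-root error barriers are familiar from reconstruction [8] and tracing [9], and Lemma 4 is a higher-degree form of the correlation test used in tracing. Inequality (3) is due to Finner [10], and related tail bounds for functions of overlapping sets of variables appear in [11]. Boppana et al. [4] showed that √(hK) is the scale to which the weight of a K-wise uniform distribution can be confined. Lemmas 5 and 6 follow the polynomial and duality methods of that literature. Lemma 6 needs a decomposition of the whole uniform distribution into such distributions, and Lemma 5 must work from a posterior bound in place of exact independence.

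## 6. CONCLUSIONS

Under symmetric priors, publishing the minimum over random cohorts achieves ℓ-scarcity without counterfeits, buddies or a bound on participation knowledge. On the random participation benchmark, the rule is exactly optimal in the long run whenever m* is an integer. For fixed holders, participation probability 1/2 and count-only releases, we have also determined the optimal loss for every K up to a constant factor.

We have not shown that the term 9mΛμ in Theorem 2 or the additional loss in Theorem 3 is necessary. Priors with correlated diseases, and priors in which participation depends on the disease, also remain open.
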